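# Linear Forward-Backward Stochastic Systems with Constant Coefficients: Universality and Undecidability of Well-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fully coupled linear forward-backward stochastic differential equations with constant coefficients, driven by a Brownian motion and a Poisson process. We prove that every solution of a polynomial ODE, on its whole maximal interval, is a linear function of the backward initial value $y(0)$ of such a system, with the horizon as the time variable. One noise suffices, and either the forward or the backward equation can be scalar, the other having large dimension. Consequently, there is one system with rational coefficients for which no algorithm decides, from the rational terminal vector, whether an adapted solution exists on $[0,1]$. Well-posedness on all horizons is $\Pi_2$-complete, and the critical horizon can be a noncomputable number. With both noises, an initial segment of the ODE solution is also realized under the usual monotonicity conditions, up to an exponential factor and change of time. The same function is the initial value of the optimal control in a strictly convex linear quadratic problem. The main tool is a primitive element theorem for differential rings in which the denominator does not vanish along the trajectory.

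## 1. Introduction

### 1.1. Basic Notations

Let $W$ be a one-dimensional Brownian motion and $N$ an independent Poisson process of unit intensity. Let $\{\mathcal F_t\}$ be their augmented filtration, and put $M_1=W$ and $M_2(t)=\widetilde N(t)=N(t)-t$. State processes inside stochastic integrals are evaluated at their left limits.

We write $\theta=(x,y,z_1,z_2)\in\mathbf R^n\times(\mathbf R^m)^3$. The space $\mathcal M^2[0,T]$ consists of the processes $\Theta=(x,y,z_1,z_2)$ with $x,y$ adapted and càdlàg, $z_1,z_2$ predictable, and
$$\|\Theta\|^2:=\mathbb E\Big[\sup_{t\le T}(|x|^2+|y|^2)+\int_0^T(|z_1|^2+|z_2|^2)\,dt\Big]<\infty .$$

We abbreviate "recursively enumerable" to r.e. The class $\Sigma_1$ consists of the r.e. sets. The class $\Pi_2$ consists of the sets $\{i:\forall j\ (i,j)\in S\}$ with $S$ r.e. Completeness refers to many-one reductions. A $\Sigma_1$-complete set is undecidable, and neither a $\Pi_2$-complete set nor its complement is r.e. [27]. A number in $(0,\infty]$ is *left-c.e.* if it is the supremum of an r.e. set of rationals.

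### 1.2. Formulation of the Problems and Basic Assumptions

Let $b,\sigma_1,\sigma_2,f$ be constant linear maps of $\theta$, and let $h\in\mathbf R^{m\times n}$. Consider the controlled forward-backward stochastic differential equation with jumps (FBSDEJ)
$$
\begin{aligned}
dx&=[b(\Theta)+u_0]\,dt+\sum_{j=1}^2[\sigma_j(\Theta)+u_j]\,dM_j,\qquad x(0)=a,\\
-dy&=[f(\Theta)+u_3]\,dt-\sum_{j=1}^2z_j\,dM_j,\qquad y(T)=hx(T).
\end{aligned}\tag{1.1}
$$
The *homogeneous* system is the one with $u=0$. We call (1.1) *well-posed on* $[0,T]$ if there is a constant $K$ such that, for every $a\in\mathbf R^n$ and every square integrable predictable $u$, there is a unique solution in $\mathcal M^2[0,T]$, and
$$\|\Theta\|^2\le K\,\mathbb E\Big[|a|^2+\Big(\int_0^T(|u_0|+|u_3|)\,dt\Big)^2+\int_0^T(|u_1|^2+|u_2|^2)\,dt\Big].\tag{1.2}$$
This is the linear case, with additive controls, of the standing hypothesis (H0) in Shi [1]. For $n=m$, the usual sufficient condition is monotonicity [8]: for some $c_0>0$,
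$$\langle b(\theta),y\rangle-\langle f(\theta),x\rangle+\sum_j\langle\sigma_j(\theta),z_j\rangle\le-c_0|\theta|^2,\qquad \langle hx,x\rangle\ge c_0|x|^2.\tag{1.3}$$

**Problem W.** Determine from the coefficients whether (1.1) is well-posed, on a given horizon or on all horizons.

**Problem E.** Express the adapted solution, and the associated linear quadratic optimal controls, in closed form.

Most of our systems satisfy the following assumption.

**(A)** *The maps $\sigma_1,\sigma_2$ depend only on $(x,y)$.*

Under (A), put $\theta_P(x)=(x,Px,P\sigma_1(x,Px),P\sigma_2(x,Px))$ for $P\in\mathbf R^{m\times n}$. Define a polynomial map $\mathcal R$ by $\mathcal R(P)x=f(\theta_P(x))+Pb(\theta_P(x))$. The Riccati-type equation of (1.1) is
$$\Pi'=\mathcal R(\Pi),\qquad \Pi(0)=h.\tag{1.4}$$
We call its life span $T^*\in(0,\infty]$ the *critical horizon*. Lemma 3.1 below shows that (1.1) is well-posed exactly when $T<T^*$.

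### 1.3. Developments of the Theory and Contributions of the Paper

Optimality conditions for fully coupled systems presuppose a well-posed state equation. Shi [1] takes this as a hypothesis, and Hu, Ji and Xue [12] obtain it from weak coupling. For the present state of the maximum principle with controlled jumps, see Ma, Meng and Tang [13]. No maximum principle is used here.

Much work has gone into sufficient conditions for well-posedness. These include the four step scheme [2], monotonicity [5, 6, 8], bridges [7] and domination-monotonicity [9]. For linear systems, Yong [3] (see also [4]) derived the Riccati-type equation and obtained necessary and sufficient conditions for a special class. Ma, Wu, Zhang and Zhang [10] gave necessary and sufficient conditions for well-posedness on all horizons when $n=m=1$ and the coefficients are constant; see also [11]. Problem E is raised as an open problem at the end of Section 4 of [1], in connection with a scalar example.

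We show that for vector-valued systems both problems have a negative answer. The obstruction is already present with constant coefficients, one noise, assumption (A), and $\min(n,m)=1$. The reason is that the special equations (1.4) contain all polynomial ODEs.

Several ideas come from other fields. Richardson [14] showed how to encode Diophantine equations by elementary functions and dense curves, and we use his device in Step 5. Graça, Buescu and Campagnolo [15] proved that boundedness of the maximal interval of a polynomial ODE is undecidable. Graça, Zhong and Buescu [16] obtained noncomputable maximal intervals for computable analytic vector fields. Recent undecidability results on stability are in [17, 18]. These works use polynomial or analytic vector fields of unrestricted form.

The new difficulty is the rigid form of (1.4). With a scalar forward equation and one noise, it can simulate only one scalar ODE of high order. Kolchin's primitive element theorem [19] (see also [20]) reduces a system to one such equation. However, it introduces a denominator, and a zero of that denominator would destroy well-posedness at the wrong time. Lemma 3.3 removes all these zeros. It is a nonlinear counterpart of the removal of apparent singularities from linear differential operators [21].

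Section 2 states the results. Section 3 proves universality and undecidability. Section 4 treats monotone systems and a linear quadratic problem, and Section 5 concludes.

## 2. The Main Results and Some Special Cases

Fix $M\in\{M_1,M_2\}$, and let $z$ denote the corresponding integrand $z_j$. Let $\beta,g$ be row vectors and $h$ a column vector, all of length $m$, and let $L,C$ be $m\times m$ matrices. Our first system has a scalar forward equation:
$$
\begin{aligned}
dx&=\beta y\,dt+gy\,dM,&x(0)&=a,\\
-dy&=(Ly+Cz)\,dt-\sum_jz_j\,dM_j,&y(T)&=hx(T).
\end{aligned}\tag{2.1}
$$
The second has an $m$-dimensional forward equation and a scalar backward equation:
$$
\begin{aligned}
dx&=(L^\top x+\beta^\top y+g^\top z)\,dt+C^\top x\,dM,&x(0)&=a,\\
dy&=\sum_jz_j\,dM_j,&y(T)&=h^\top x(T).
\end{aligned}\tag{2.2}
$$
Both satisfy (A). Their well-posedness is understood with additive controls inserted as in (1.1).

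**Theorem 2.1** (universality). *Let $\Bbbk$ be a subfield of $\mathbf R$. Let $\xi$ be the solution, on its maximal interval $[0,\alpha)$, of a polynomial ODE system whose coefficients and initial value lie in $\Bbbk$. Then there are $m$, integer matrices $L,C$, and $\beta,g,h,\Lambda$ with entries in $\Bbbk$, such that the following hold for either choice of $M$.*

1. *If $T<\alpha$, then (2.1) is well-posed on $[0,T]$, and its solution satisfies $\Lambda y(0)=a\,\xi(T)$.*
2. *If $T\ge\alpha$, then (2.1) has no solution in $\mathcal M^2[0,T]$ for any $a\ne0$.*
3. *System (2.2) is well-posed on $[0,T]$ if and only if $T<\alpha$. In that case $y(0)=\xi_i(T)$ when $a^\top$ is the $i$th row of $\Lambda$.*

**Theorem 2.2** (undecidability). *There are $m$ and rational $\beta,g,L,C$ such that the following hold, with $h\in\mathbf Q^m$ as the only variable datum.*

1. *From an algorithm enumerating a set $S\subset\mathbf Q$, one can compute $h$ for which (2.1) and (2.2) have critical horizon $\sup(S\cup\{1\})$.*
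2. *From a Turing machine, one can compute $h$ with the following property. If the machine halts, (2.1) is well-posed on every horizon. Otherwise, (2.1) has no solution in $\mathcal M^2[0,T]$ for any $a\neq0$ and any $T\ge1$.*
3. *For each of (2.1) and (2.2), the set of $h$ giving well-posedness on $[0,1]$ is $\Sigma_1$-complete. The set of $h$ giving well-posedness on all horizons is $\Pi_2$-complete.*

*Moreover, the critical horizons of the systems (1.1) that satisfy (A) and have rational data are exactly the left-c.e. numbers in $(0,\infty]$.*

In particular, no r.e. list of algorithmically checkable sufficient conditions covers all rational systems that are well-posed on every horizon. Likewise, no such list of obstructions covers all the others. Since some left-c.e. numbers are noncomputable, a finite critical horizon need not be computable to arbitrary precision.

Monotonicity guarantees well-posedness, but it does not make the solutions any simpler.

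**Theorem 2.3** (monotone systems). *Let $\xi$ and $\alpha$ be as in Theorem 2.1, and fix a component $\xi_i$. There are rationals $\lambda>0$ and $\kappa\in(0,\alpha)$, and a system (1.1) with $n=m$ and data in $\Bbbk$, which uses both noises and satisfies (1.3), with the following properties. Put*
$$\varphi(T)=e^{-\lambda T}\xi_i\big(\kappa(1-e^{-\lambda T})\big),\qquad T>0 .$$

1. *For a fixed initial state $a$ and a fixed row vector $\gamma$, the homogeneous solution on $[0,T]$ satisfies $\gamma y(0)=\varphi(T)$.*
2. *A scalar control $u$ can be added to the two drifts, with constant coefficients, so that the cost*
$$J(u)=\frac12\,\mathbb E\int_0^Tu^2\,dt-\gamma y(0)$$
*has a unique minimizer $\bar u$ among square integrable predictable controls, and $\bar u(0+)=\varphi(T)$.*

We now look at three special cases.

**(1) No coupling through the noise.** If $g=0$ or $C=0$, the solution of (1.4) for system (2.1) is
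$$\Pi(t)=e^{tL}h\Big/\Big(1-\int_0^t\beta e^{sL}h\,ds\Big).$$
So the phenomena above come from the interaction of the terms $gy\,dM$ and $Cz\,dt$.

**(2) Both equations scalar.** Here (1.4) is a scalar autonomous ODE and is solved by a quadrature. Well-posedness on all horizons is characterized in [10]. Theorem 2.2 shows that an effective criterion is impossible once either dimension is allowed to be large.

**(3) The first Painlevé equation.** Let $w''=6w^2+t$, and let $V$ list the ten monomials of degree at most two in $(t,w,w')$. The chain rule gives $V'=LV+(gV)CV$, where $gV=6w^2+t$ and $L,C$ are integer matrices. Take $\beta=0$, $h=V(0)$ and $a=1$ in (2.1). By Lemma 3.1, the system is well-posed exactly until the first positive pole of $w$, and one component of $y(0)$ equals $w(T)$.

No solution of this equation can be built from rational functions by algebraic operations, quadratures, linear ODEs and abelian functions [22, 23]. Thus Problem E has no general solution in these terms. Under monotonicity, a formula for $\varphi$ would likewise give one for $w$, after the substitution $T=-\lambda^{-1}\log(1-t/\kappa)$.

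## 3. Problem Reduction and the Proof of Theorems 2.1 and 2.2

The proof has six steps.

**Step 1 (reduction to the Riccati-type equation).** The sufficiency part of the next lemma is the usual decoupling argument [2, 3].

**Lemma 3.1.** *Assume (A), and put $P(t)=\Pi(T-t)$. Then (1.1) is well-posed on $[0,T]$ if and only if $T<T^*$. If $T-t_1<T^*$, every square integrable solution of the homogeneous equations on $[t_1,T]$ satisfies $\Theta=\theta_P(x)$ there.*

*Proof.* On an interval $[t_1,T]$ where $P$ exists, put
$$\tilde y=y-Px,\qquad \tilde z_j=z_j-P(\sigma_j(x,y)+u_j).$$
Then $\Theta=\theta_P(x)+\tilde\theta$, where $\tilde\theta=\big(0,\tilde y,(\tilde z_j+P\sigma_j(0,\tilde y)+Pu_j)_{j=1,2}\big)$. Since $P'=-\mathcal R(P)$, the backward equation becomes
$$-d\tilde y=[f(\tilde\theta)+Pb(\tilde\theta)+u_3+Pu_0]\,dt-\sum_j\tilde z_j\,dM_j,\qquad\tilde y(T)=0.\tag{3.1}$$
This linear backward equation has bounded coefficients and does not involve $x$. It has a unique square integrable solution [24], which vanishes if $u=0$. Substituting it leaves a linear forward equation for $x$. This proves the last assertion. With the standard estimates for forward and backward equations, it also proves well-posedness for $T<T^*$.

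Conversely, suppose that (1.1) is well-posed and $T\ge T^*$. Fix $t\in(T-T^*,T)$ and a unit vector $a$. Let $\Theta$ be the homogeneous solution on $[t,T]$ with $x(t)=a$. It is independent of $\mathcal F_t$. For $0<\varepsilon<t$, put
$$\zeta(s)=\varepsilon^{-1/2}\big(W(s\wedge t)-W(s\wedge(t-\varepsilon))\big).$$
Define $\Theta^\varepsilon=\zeta(t)\Theta$ on $(t,T]$, and
$$\Theta^\varepsilon=\big(\zeta a,\ \zeta P(t)a,\ \varepsilon^{-1/2}\mathbf 1_{(t-\varepsilon,t]}P(t)a,\ 0\big)\quad\text{on }[0,t].$$
This process solves (1.1) with initial state $0$. Its controls vanish outside $(t-\varepsilon,t]$, and on that interval they are
$$u_0=-b(\Theta^\varepsilon),\quad u_1=\varepsilon^{-1/2}a-\sigma_1(\Theta^\varepsilon),\quad u_2=-\sigma_2(\Theta^\varepsilon),\quad u_3=-f(\Theta^\varepsilon).$$
By (A), the right side of (1.2) tends to $K$ as $\varepsilon\to0$. The left side is at least $|P(t)a|^2$. Hence $\Pi$ is bounded on $[0,T^*)$, which contradicts maximality. ∎

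For (2.1), equation (1.4) reads
$$v'=Lv+(gv)Cv+(\beta v)v,\qquad v(0)=h.\tag{3.2}$$
For (2.2), it is the transpose of (3.2). We must therefore embed an arbitrary polynomial system in (3.2).

**Step 2 (a primitive element without poles).** Adjoin $t$ to the given system. Then take as new unknowns all monomials in the old ones, up to a degree at least that of the vector field and at least one. The life span does not change, and the system takes the form
$$\xi=(\xi_0,\dots,\xi_k),\qquad\xi_0=1,\quad\xi_1=t,\qquad\xi'=Q(\xi),\tag{3.3}$$
where $Q$ is homogeneous quadratic over $\Bbbk$.

In this step, $A=\Bbbk[\xi_0,\dots,\xi_k]$ is any integral domain with a $\Bbbk$-derivation such that $t'=1$ and (3.3) holds. Its field of fractions is $\mathbb K$, and $|\xi|^2$ means $\sum\xi_i^2$. The following lemma and its proof are essentially Kolchin's [19].

**Lemma 3.2.** *There are $a_i\in\mathbf Q[t]$ such that, with*
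$$w=|\xi|^2+\sum_ia_i\xi_i,\qquad B=\Bbbk[t,w,w',w'',\dots],$$
*the ideal $I=\{D\in B: D\xi_i\in B\text{ for all }i\}$ of $B$ is nonzero.*

*Proof.* Let $\mathsf a_0,\dots,\mathsf a_k$ be differential indeterminates, and put $\hat w=|\xi|^2+\sum\mathsf a_i\xi_i$. The ring $A\{\mathsf a\}$ of differential polynomials has finite transcendence degree over $\Bbbk\{\mathsf a\}$. So there is a nonzero $\Phi\in\Bbbk\{\mathsf a\}[X_0,\dots,X_r]$ with
$$\Phi(\hat w,\dots,\hat w^{(r)})=0.$$
Choose $r$ minimal, and then the degree in $X_r$ minimal. Then $S=(\partial\Phi/\partial X_r)(\hat w,\dots,\hat w^{(r)})$ is nonzero.

The variable $\mathsf a_i^{(r)}$ occurs in $\hat w^{(r)}$ with coefficient $\xi_i$, and in no lower derivative. Differentiating the relation with respect to this variable gives
$$S\xi_i=-\frac{\partial\Phi}{\partial\mathsf a_i^{(r)}}(\hat w,\dots,\hat w^{(r)}).\tag{3.4}$$

Suppose that $S$ involves derivatives of the $\mathsf a_i$ of order at most $p$. Substitute $\mathsf a_i=\sum_{j\le p}c_{ij}t^j$. The map from $(c_{ij})$ to $(\mathsf a_i^{(j)})_{j\le p}$ is linear, triangular and invertible over $\mathbb K$. So $S$ becomes a nonzero polynomial in the $c_{ij}$, and it is nonzero at some rational point. At that point $S$ specializes to a nonzero element of $B$, which lies in $I$ by (3.4). ∎

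**Lemma 3.3.** *Let $\chi:A\to\mathbf R$ be a homomorphism of $\Bbbk$-algebras. Suppose that some $D\in I$ satisfies $\chi(D^{(\mu)})\ne0$ for some $\mu\ge0$. Then $\chi(I)\neq\{0\}$.*

*Proof.* Take $\mu$ minimal. Let $\mathcal O\subset\mathbb K$ be the localization of $B$ at the prime ideal $B\cap\ker\chi$, and let $\mathfrak m$ be its maximal ideal. It suffices to show that every $\xi_i$ lies in $\mathcal O$, because a common denominator is then the required element of $I$.

Put $\Xi=D\xi\in B^{k+1}$. Its zeroth component is $D$. Consider the formal series
$$\Xi(\tau)=\sum_j\Xi_j\tau^j,\qquad D(\tau)=\sum_jD_j\tau^j,\qquad \Xi_j=\frac{\Xi^{(j)}}{j!},\quad D_j=\frac{D^{(j)}}{j!}.$$
Their coefficients lie in $B$. Taking Taylor series respects products and derivatives, so (3.3) gives
$$D(\tau)\Xi'(\tau)-D'(\tau)\Xi(\tau)=Q(\Xi(\tau)).\tag{3.5}$$
By Leibniz's rule, the components of $\Xi_j$ lie in $\mathfrak m$ for $j<\mu$. The element $D_\mu$ is a unit of $\mathcal O$.

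*We first show that $\xi$ is integral over $\mathcal O$.* The integral closure of a local subring of a field is the intersection of the valuation rings of the field that dominate it [25, Chapter VI, §1.3]. Fix such a valuation ring, and extend its valuation $\operatorname{val}$ to an algebraic closure of $\mathbb K$. The value group is then divisible, and the residue field has characteristic zero. The valuation of a vector is the least valuation of its components.

Call an index $j$ *good* if $D_j\neq0$ and there is $\rho\ge0$ in the value group such that
$$\operatorname{val}\Xi_i+i\rho\ \ge\ \operatorname{val}D_j+j\rho\quad\text{for all }i,\text{ with strict inequality for }i<j.\tag{3.6}$$
The index $\mu$ is good, with $\rho=0$.

Suppose that $j>0$ is good, and put
$$\rho_1=\min_{i<j}\frac{\operatorname{val}\Xi_i-\operatorname{val}D_j}{j-i}.$$
This is finite since $\Xi_0\ne0$, and $\rho_1>\rho\ge0$. Let $j_1$ be the least index attaining the minimum. With $\rho_1$ in place of $\rho$, the weak inequality in (3.6) holds for every $i$. It is strict for $i>j$ and for $i<j_1$, and it is an equality for $i=j_1$.

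Choose $r$ with $\operatorname{val}r=\rho_1$. The series $\Xi(r\tau)/(D_jr^j)$ has coefficients in the valuation ring. Its reduction is a polynomial vector $\overline\Xi$ whose lowest term has degree $j_1$. The zeroth component $\overline D$ of this vector is nonzero, since its coefficient of $\tau^j$ is $1$.

The rescaled series satisfies (3.5) with $rQ$ in place of $Q$. As $\operatorname{val}r>0$, reduction gives
$$\overline D\,\overline\Xi{}'-\overline D{}'\,\overline\Xi=0 .$$
In characteristic zero, this means that $\overline\Xi/\overline D$ is a constant vector. Hence the lowest term of $\overline D$ also has degree $j_1$. In other words,
$$\operatorname{val}D_{j_1}+j_1\rho_1=\operatorname{val}D_j+j\rho_1,$$
and $j_1<j$ is good.

By descent, $0$ is good. Thus $\operatorname{val}(D\xi)\ge\operatorname{val}D$, so $\xi$ lies in the valuation ring. This proves integrality.

*We now conclude.* The ring $A_1=\mathcal O[\xi]$ is a finite $\mathcal O$-module. Leibniz's rule gives
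$$\Xi_\mu=D_\mu\xi+\sum_{j<\mu}D_j\frac{\xi^{(\mu-j)}}{(\mu-j)!},$$
so each $\xi_i$ lies in the subring $\mathcal O+\mathfrak mA_1$. Therefore $A_1=\mathcal O+\mathfrak mA_1$. Nakayama's lemma, applied to $A_1/\mathcal O$, gives $A_1=\mathcal O$. ∎

**Step 3 (embedding in the Riccati-type equation).** For later use, we let the initial value in (3.3) be a polynomial over $\Bbbk$ in a parameter $\ell\in\mathbf N$. For Theorem 2.1, this polynomial is constant. Write $\xi^\ell$ for the maximal solution and $[0,\alpha_\ell)$ for its interval of existence.

Let $A\subset\Bbbk[\ell][[t]]$ be the $\Bbbk$-algebra generated by the components of the formal solution. It is an integral domain, so Step 2 applies. For each $\ell$, every $E\in A$ defines an analytic function $E^\ell$ on $[0,\alpha_\ell)$. This function is well defined by the identity theorem, and $(E')^\ell=(E^\ell)'$.

Take a nonzero element of $I$. One of its Taylor coefficients is a nonzero polynomial in $\ell$. So there is $\ell_0$ such that, for $\ell\ge\ell_0$, the corresponding analytic function is not identically zero. At each $t_1<\alpha_\ell$, some derivative of this function is then nonzero. By Lemma 3.3 with $\chi(E)=E^\ell(t_1)$, some element of $I$ does not vanish at $(\ell,t_1)$.

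Since $A$ is Noetherian, finitely many elements of $I$ generate the ideal $IA$. Let $D$ be the sum of their squares. Then
$$D\in I,\qquad D^\ell(t)>0\quad\text{for all }\ell\ge\ell_0,\ t\in[0,\alpha_\ell).\tag{3.7}$$

Choose $\nu\ge2$ such that all the $D\xi_i$, including $D$ itself, are polynomials in $t,w,\dots,w^{(\nu-2)}$. Now $w^{(\nu)}$ is a polynomial in $\xi$. After replacing $D$ by a power, we may therefore assume that $Dw^{(\nu)}$ is also a polynomial in $t,w,\dots,w^{(\nu-2)}$. Fix such polynomial expressions, and let $d\ge1$ bound their degrees.

Let $V$ list all monomials of degree at most $d$ in $t,w,\dots,w^{(\nu-1)}$, beginning with $1$, and let $m$ be its length. On polynomials in independent variables $t,w_0,\dots,w_{\nu-1}$, the operators
$$\partial_t+\sum_{i\le\nu-2}w_{i+1}\partial_{w_i}\qquad\text{and}\qquad\partial_{w_{\nu-1}}$$
do not raise the degree. So there are integer matrices $L,C$, whose first rows vanish, such that
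$$V'=LV+w^{(\nu)}CV .$$
The chosen expressions give rows $\delta,g$ and a matrix $\Lambda$ over $\Bbbk$ with
$$D=\delta V,\qquad\delta C=0,\qquad Dw^{(\nu)}=gV,\qquad D\xi=\Lambda V .$$
In particular, $D'=\delta LV$.

Put $\beta=-\delta L$. For $\ell\ge\ell_0$, the function $v=V^\ell/D^\ell$ is defined on all of $[0,\alpha_\ell)$ by (3.7). It solves (3.2), and
$$\Lambda v=\xi^\ell,\qquad\delta v=1 .\tag{3.8}$$
If $\alpha_\ell<\infty$, then $\xi^\ell$ is unbounded, and so is $v$. Hence the life span of $v$ is exactly $\alpha_\ell$.

The data $\beta,g,L,C,\Lambda$ do not depend on $\ell$. The vector $h=v(0)$ is a rational function of $\ell$ over $\Bbbk$. By Lemma 3.1, this proves parts 1 and 3 of Theorem 2.1, on keeping the rows of $\Lambda$ that correspond to the original unknowns.

**Step 4 (nonexistence from the critical horizon on).** Fix $\ell\ge\ell_0$ and drop it from the notation. Suppose that $T\ge\alpha$ and that (2.1) has a solution in $\mathcal M^2[0,T]$. Put $t_0=T-\alpha$, and let $\mathcal E$ be the first component of $y$. Since the first rows of $L$ and $C$ vanish, $\mathcal E$ is a square integrable martingale on $[0,T]$. By Lemma 3.1, on $(t_0,T]$ we have
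$$x(t)=D(T-t)\mathcal E(t),\qquad y(t)=V(T-t)\mathcal E(t),\qquad d\mathcal E=gv(T-t)\,\mathcal E\,dM.\tag{3.9}$$

As $s\uparrow\alpha$, we have $|\xi(s)|\to\infty$. The polynomials $a_i$ remain bounded, so $w(s)\to\infty$. The process $w(T-t)\mathcal E(t)$ is a component of $y$, whose paths are bounded. Right continuity therefore gives $\mathcal E(t_0)=0$.

Let $\mathcal G_\varepsilon$ be generated by $\mathcal F_{t_0}$ and the increments of $(W,N)$ on $[t_0+\varepsilon,T]$. By (3.9),
$$\mathcal E(T)=\mathcal E(t_0+\varepsilon)R_\varepsilon,$$
where $R_\varepsilon$ is a square integrable stochastic exponential that depends only on those increments. By independence,
$$\mathbb E[\mathcal E(T)\mid\mathcal G_\varepsilon]=R_\varepsilon\,\mathbb E[\mathcal E(t_0+\varepsilon)\mid\mathcal F_{t_0}]=R_\varepsilon\,\mathcal E(t_0)=0 .$$
As $\varepsilon\downarrow0$, the $\sigma$-fields $\mathcal G_\varepsilon$ increase and generate $\mathcal F_T$. Hence $\mathcal E(T)=0$.

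It follows that $x(T)=0$ and $y(T)=0$. The generator in (2.1) does not involve $x$, so $y\equiv0$. Then $x\equiv a$, and so $a=0$. This completes the proof of Theorem 2.1. ∎

**Step 5 (a polynomial ODE with prescribed life span).** Let $S_\ell$, $\ell\in\mathbf N$, be a standard numbering of the r.e. subsets of $\mathbf Q$. From now on put $\alpha_\ell=\sup(S_\ell\cup\{1\})$.

**Lemma 3.4.** *There is one polynomial system with rational coefficients, and an initial value with entries in $\{0,1,\ell\}$, whose life span is $\alpha_\ell$ for every $\ell$.*

*Proof.* The set
$$\mathcal S=\Big\{(\ell,k_1,k_2)\in\mathbf N\times\mathbf Z^2:\ k_1\ge0,\ k_2\ge1,\ \frac{k_1+1}{1+(k_2-1)^2}<\alpha_\ell\Big\}$$
is r.e. By the Davis–Putnam–Robinson–Matiyasevich theorem [26], there is an integer polynomial $\Delta(\ell,k_1,\dots,k_r)$ with the following property: $(\ell,k_1,k_2)\in\mathcal S$ if and only if $\Delta$ vanishes for some integers $k_3,\dots,k_r$. Choose an integer polynomial $R(\ell,\eta)$ such that
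$$R(\ell,\eta)\ge|\nabla_\eta\Delta(\ell,\eta')|^2\qquad\text{whenever }|\eta'-\eta|_\infty\le1 .$$

*(a) An elementary function with supremum $\alpha_\ell$.* To avoid using the constant $\pi$, put
$$\omega(p,q)=18(p-3-\sin q)^2+8\sin^2p .$$
The number $p_1=3+\sin q$ lies within $\pi/2$ of $\pi$, so $|p_1-\pi|\le2|\sin p_1|$. Therefore $|p-\pi|\le3|p-p_1|+2|\sin p|$, which gives $(p-\pi)^2\le\omega(p,q)$. Also, $\omega(\pi,q_*)=0$ when $\sin q_*=\pi-3$. Since $\operatorname{dist}(\eta_i,\mathbf Z)\le\frac12|\sin\pi\eta_i|$, we obtain
$$2\operatorname{dist}(\eta_i,\mathbf Z)^2\le\sin^2(p\eta_i)+\eta_i^2\,\omega(p,q).$$

For $(\eta,p,q)\in\mathbf R^{r+2}$, define
$$F=2\Delta(\ell,\eta)^2+R(\ell,\eta)\sum_{i=1}^r\big(\sin^2(p\eta_i)+\eta_i^2\omega(p,q)\big),\qquad
\Gamma=\frac{\eta_1}{1+\eta_2^2}-(1+\eta_1^2)F .$$
Let $k$ be an integer point nearest to $\eta$. The mean value theorem gives $F\ge\Delta(\ell,k)^2$.

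If $F\ge1$, then $\Gamma<0$. If $F<1$, then $\Delta(\ell,k)=0$, so $(\ell,k_1,k_2)\in\mathcal S$ and
$$\Gamma\le\frac{k_1+1}{1+(k_2-1)^2}<\alpha_\ell .$$

Conversely, let $0<\alpha'<\alpha_\ell$. For large $k_2$, put $k_1=\lfloor\alpha'(1+k_2^2)\rfloor$. Then $(\ell,k_1,k_2)\in\mathcal S$. At a corresponding integer zero $k$ of $\Delta$, we have $\Gamma(k,\pi,q_*)=k_1/(1+k_2^2)$, and this tends to $\alpha'$ as $k_2\to\infty$. Hence $\sup\Gamma=\alpha_\ell$.

*(b) A dense curve.* Put $\psi_i(s)=s\sin(s^{2i})$ for $1\le i\le r+2$. Given a point $\eta^*\in\mathbf R^{r+2}$ and a large $s_0$, choose successively
$$s_i\in[s_{i-1},\,s_{i-1}+2\pi s_0^{1-2i}]\qquad\text{with }\psi_i(s_i)=\eta_i^* .$$
This is possible because $s^{2i}$ increases by at least $2\pi$ on that interval. We have $s_{r+2}-s_i=O(s_0^{-1-2i})$, and $\psi_i'=O(s_0^{2i})$ on $[s_0,s_{r+2}]$. So $\psi(s_{r+2})=\eta^*+O(1/s_0)$, and every tail of the curve $\psi$ is dense.

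Consequently, the function
$$G(s)=e^{-s}+(1-e^{-s})\,\Gamma(\psi(s))$$
satisfies $G(0)=1$, $G\le\alpha_\ell$ and $\limsup_{s\to\infty}G(s)=\alpha_\ell$. Its derivative grows at most polynomially.

*(c) A clock.* Let $\tau$ solve
$$\tau'(s)=\exp\big(e^s(G(s)-\tau(s))-s-1\big),\qquad\tau(0)=0 .$$
For $\tau\ge0$, the right side is positive and bounded by a continuous function of $s$. So $\tau$ is strictly increasing and exists for all $s\geq0$.

If $\alpha_\ell<\infty$, then $\alpha_\ell-e^{-s}$ is a supersolution with nonnegative initial value. Thus $\tau(\infty)\le\alpha_\ell$.

Suppose that $\tau(\infty)+2\varepsilon<\alpha_\ell$ for some $\varepsilon>0$. By (b), there are arbitrarily large $s_0$ such that $G\ge\tau(\infty)+\varepsilon$ on $[s_0,s_0+e^{-s_0}]$. On such an interval, $\tau$ increases by at least $\exp(\varepsilon e^{s_0}-2s_0-2)$. This tends to infinity, which is a contradiction. Hence $\tau(\infty)=\alpha_\ell$.

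The inverse function $s(t)$ is therefore defined on $[0,\alpha_\ell)$ and tends to infinity as $t\uparrow\alpha_\ell$. It satisfies
$$s'=E:=\exp\big(s+1-e^s(G(s)-t)\big).$$
Take as unknowns, as functions of $t$:

- $\ell$, $t$, $s$, $e^{s}$, $e^{-s}$, $(1+\psi_2^2)^{-1}$ and $E$;
- the sines and cosines of $s^{2i}$ for $i\le r+2$, of $\psi_{r+1}$ and $\psi_{r+2}$, and of $\psi_{r+1}\psi_i$ for $i\le r$.

By the chain rule, their derivatives are polynomials in these unknowns, with rational coefficients independent of $\ell$. Their initial values are $0$, $1$ or $\ell$; note that $E(0)=1$ because $G(0)=1$. The life span of this system is $\alpha_\ell$. ∎

**Step 6 (finalizing the proof of Theorem 2.2).** Apply Steps 3 and 4 over $\mathbf Q$ to the system of Lemma 3.4. We obtain fixed rational $\beta,g,L,C$ and a fixed rational function $h(\ell)$. For every $\ell\ge\ell_0$, the critical horizon is $\alpha_\ell$, and the nonexistence statement of Step 4 holds. By the padding lemma [27], from any index of an r.e. set we can compute another index of it that exceeds $\ell_0$. This proves part 1.

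For part 2, take the set that equals $\mathbf Q$ if the machine halts and is empty otherwise. The critical horizon is then $\infty$ or $1$, respectively.

For a polynomial ODE with rational data, the rationals below the life span can be enumerated, uniformly in the data [16]. By Lemma 3.1, the two sets in part 3 therefore belong to $\Sigma_1$ and $\Pi_2$, respectively. The first is $\Sigma_1$-hard by the construction in part 2. For the second, take $S\subset\mathbf N$ in part 1. The system is well-posed on all horizons exactly when $S$ is infinite, and infiniteness of an r.e. set is $\Pi_2$-complete [27].

The same enumeration shows that every critical horizon of a rational system satisfying (A) is left-c.e. Conversely, every left-c.e. $\alpha\in(0,\infty]$ is a positive rational multiple of some $\alpha_\ell$. Rescale time in the ODE of Lemma 3.4 by that factor and apply Theorem 2.1. ∎

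## 4. A Linear Quadratic Example: Proof of Theorem 2.3

Take $v,\beta,g,L,C,h,\delta$ from Step 3, and let $\Lambda_i$ be the row with $\Lambda_iv=\xi_i$. Choose a rational $\varepsilon>0$ with $\varepsilon|h|\le1/4$. Let $\lambda$ be a large rational number, put $\kappa=\varepsilon/\lambda<\alpha$, and define
$$\hat v(t)=\varepsilon e^{-\lambda t}\,v\big(\kappa(1-e^{-\lambda t})\big),\qquad t\ge0 .$$
Since $\delta v=1$, we may write the term $Lv$ in (3.2) as $(\delta v)Lv$. Hence
$$\hat v'=-\lambda\hat v+(\delta\hat v)L\hat v+(g\hat v)C\hat v+(\beta\hat v)\hat v,\qquad\hat v(0)=\varepsilon h .\tag{4.1}$$

Write vectors of $\mathbf R\times\mathbf R^m$ as $X=(X^0,X^1)$, and put $e_0=(1,0)$. Consider
$$
\begin{aligned}
dX&=\Big[-\tfrac\lambda2X+(\beta Y^1+u)e_0\Big]dt+(\delta Y^1)e_0\,dW+(gY^1)e_0\,d\widetilde N,\\
-dY&=\Big[-\tfrac\lambda2Y+(0,LZ_1^1+CZ_2^1)\Big]dt-Z_1\,dW-Z_2\,d\widetilde N,\\
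Y(T)&=HX(T),\qquad HX:=(0,\varepsilon hX^0).
\end{aligned}\tag{4.2}
$$
Make the invertible linear change of variables
$$x=X-Y,\qquad y=X+Y,\qquad z_1=(\delta Y^1)e_0+Z_1,\qquad z_2=(gY^1)e_0+Z_2,$$
and impose $x(0)=e_0$. The result is a system of the form (1.1), of dimension $m+1$, in which $u$ enters the two drifts.

Since $H^2=0$, the terminal condition becomes $y(T)=(\mathrm{Id}+2H)x(T)$. Moreover, $\langle(\mathrm{Id}+2H)x,x\rangle\ge\frac12|x|^2$. The left side of the first inequality in (1.3) equals
$$-\lambda(|X|^2+|Y|^2)+2X^0\beta Y^1+2\langle Y^1,LZ_1^1+CZ_2^1\rangle+|\delta Y^1|^2+|gY^1|^2-|Z_1|^2-|Z_2|^2 .$$
For large $\lambda$, this is at most $-\frac12(|X|^2+|Y|^2+|Z_1|^2+|Z_2|^2)$. Hence (1.3) holds. By [8], the system is uniquely solvable for every $T$ and every $u$.

The component $Y^0$ solves a homogeneous backward equation with zero terminal value, so it vanishes. Thus $X^0(0)=1$ and $y(0)=(1,2Y^1(0))$. The pair $(X^0,Y^1)$ solves a closed system that satisfies (A), and the Riccati-type equation of that system is (4.1).

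Put $P(t)=\hat v(T-t)$. By (3.1), the process $\tilde Y=Y^1-PX^0$ satisfies
$$-d\tilde Y=[A_0\tilde Y+L\tilde Z_1+C\tilde Z_2+Pu]\,dt-\tilde Z_1\,dW-\tilde Z_2\,d\widetilde N,\qquad\tilde Y(T)=0,$$
where $A_0=-\frac\lambda2\mathrm{Id}+LP\delta+CPg+P\beta$. Let $q$ solve the adjoint equation
$$dq=A_0^\top q\,dt+L^\top q\,dW+C^\top q\,d\widetilde N,\qquad q(0)=\varepsilon^{-1}\Lambda_i^\top,$$
and put $\gamma=(0,\Lambda_i/(2\varepsilon))$. Itô's formula for $\langle q,\tilde Y\rangle$ gives
$$\gamma y(0)=\varepsilon^{-1}\Lambda_i\big(\hat v(T)+\tilde Y(0)\big)=\varphi(T)+\mathbb E\int_0^T\langle q(t),P(t)\rangle\,u(t)\,dt .$$
Taking $u=0$ proves part 1. Completing the square shows that the unique minimizer of $J$ is
$$\bar u(t)=\langle q(t-),\hat v(T-t)\rangle .$$
Finally, $\bar u(0+)=\varepsilon^{-1}\Lambda_i\hat v(T)=\varphi(T)$, which proves part 2. ∎

## 5. Concluding Remarks

Linear forward-backward systems with constant coefficients reproduce the solutions of all polynomial ODEs. As a result, the well-posedness hypothesis of [1] cannot be decided by an algorithm, even with one noise and one scalar equation. Monotone systems can have solutions and optimal controls that involve Painlevé transcendents. Theorems 2.1 and 2.2 also hold in the filtration of $M$ alone: one only replaces $W$ by $M$ in the proof of Lemma 3.1 and deletes the other integrand. They therefore cover the purely Brownian setting of [3, 4].

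The results have three limits. First, the dimension in Theorem 2.2 is fixed, but we have not estimated it, and the smallest undecidable dimension remains unknown. Second, the terminal vectors we construct are special, and we claim nothing about generic coefficients. Third, our answer to Problem E concerns vector-valued systems. It does not exclude explicit formulas for the particular scalar example in [1].
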